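\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm,braket}

\DeclareMathOperator{\Tr}{Tr}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\bPi}{\bm{\Pi}}

\begin{document}

\title{Constrained VQE without Duality Gap or Spurious Local Minima:\\
Convexifying Any Variational Quantum Circuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A variational quantum circuit (VQC) replaces an exponentially large convex program by a small nonconvex one. Under constraints, this can open a duality gap, create spurious local minima, and keep primal-dual iterations away from the optimum. Known ways of excluding spurious minima use exponentially many parameters or specially structured observables. We show that neither is needed. Given only the number $M$ of constraints, any VQC with $P$ rotation gates can be compiled into a polynomial-size VQC with $(8M+14)P+M+2$ parameters that outputs mixtures of the original states. For arbitrary, possibly noncommuting observables, the compiled problem has zero duality gap, and under strict feasibility every local minimum is global. With a small dither and a cap on the multipliers, the finite-shot VQEC iterations of Le and Kekatos almost surely become and remain $\epsilon$-optimal and $\epsilon$-feasible, from any initialization. In particular, $O(nM)$ parameters suffice for all linear programs with $M\geq1$ constraints over the probability simplex on $2^n$ outcomes. The overhead in parameters is optimal up to a constant factor. Without strict feasibility, or without ancillas, excluding spurious minima can require $2^n-1$ parameters. The guarantees concern the landscape and the limit of the iterations, and do not bound the running time.
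\end{abstract}

\maketitle

\section{Introduction}

Variational quantum approaches search over the states of a parameterized circuit with the help of a classical optimizer~\cite{cerezo}. Their prototype, the variational quantum eigensolver (VQE), minimizes the expectation of one observable~\cite{peruzzo}. Many tasks also bound the expectations of other observables, which may express conserved quantities, budgets, or probabilities of failure. Over all density matrices, such a task is a convex program. Over circuit parameters it is not, and it is natural to ask how much of the convex structure a small variational quantum circuit (VQC) can retain.

Le and Kekatos~\cite{vqec} raise this question for their variational quantum eigensolver with constraints (VQEC), which runs perturbed primal-dual iterations on the Lagrangian. For diagonal observables, they prove that the duality gap vanishes if the output distributions of the VQC form a convex set. For their $n$-qubit circuit that set would have to be the whole simplex, which takes at least $2^n-1$ parameters. They also bound the loss in dual value under an approximation hypothesis. Local minima, convergence, and the analysis of nondiagonal observables are left open. Lagrangian methods for semidefinite and conic programs are developed in~\cite{patel,conic}, with guarantees on approximate stationarity.

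Local minima are a serious obstacle even without constraints. Small circuits can have exponentially many of them~\cite{youwu}, most of them are poor in random models~\cite{traps}, and locating a global or even a local minimizer is NP-hard~\cite{bittel,koh}. Positive results rely on overparameterization. Reference~\cite{lee} removes local optima for MaxCut using exponentially many parameters. The convergence theorem of~\cite{you} needs a number of parameters polynomial in the dimension of the state space, or in an effective dimension. The circuits of~\cite{wiedmann} have order $4^n$ parameters. Smaller counts are available when the circuit and the Hamiltonian are tied to a small Lie algebra~\cite{larocca,wiedmann}. Reference~\cite{binkowski} uses linear combinations of unitaries (LCU) to leave traps, and supports the approach numerically. To our knowledge, no polynomial-size modification of a general VQC was known to exclude spurious minima for all observables, with or without constraints.

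The closest ideas come from classical learning. For sums of positively homogeneous units with a matching regularizer, a local minimizer with an inactive unit is global~\cite{haeffele}. Adding a special neuron and a regularizer removes the bad local minima of a network~\cite{liang1,kawaguchi}, though it may only move them to infinity~\cite{sohl}. Reference~\cite{liang2} avoids this for certain classifiers by forcing an inactive neuron through regularization. We borrow the idea of an inactive unit, but our setting differs in three ways. The parameter space is compact. The cost and constraints are fixed expectations, so any correction must be carried by the quantum state itself. Finally, several expectations must be steered at once, so that descent preserves feasibility. An open parameterization of the entire convex set would do this~\cite{levin}, but needs as many parameters as that set has dimensions.

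\subsection{Contributions}

This work makes four contributions.

\emph{c1)} Section~\ref{sec:circuit} compiles any VQC into a \emph{convexified} VQC, which depends on the number $M$ of constraints but not on the observables. Section~\ref{sec:apps} specializes it to VQE, to linear programs (LPs) over the simplex, and to chance constraints.

\emph{c2)} Section~\ref{sec:analysis} shows that the expectations of any $M+1$ observables fill a convex set, and can be moved locally toward any point of that set (Theorem~\ref{th:main}). Zero duality gap and the absence of spurious local minima follow (Theorem~\ref{th:landscape}). Non-strict minima are covered, and no genericity is assumed.

\emph{c3)} The same section proves an almost-sure, last-iterate, global guarantee for dithered VQEC on the convexified VQC (Theorem~\ref{th:conv}).

\emph{c4)} Section~\ref{sec:lower} shows that the number of parameters is order-optimal, and that strict feasibility and ancillas cannot be dropped (Theorems~\ref{th:count}--\ref{th:ancilla}).

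Section~\ref{sec:conc} concludes. Proofs are in the appendices.

Regarding \emph{notation}, vectors and matrices are bold, $\ii$ is the imaginary unit, $N=2^n$, and $[x]_+=\max\{x,0\}$. The closed complex unit disc is $\mathbb D$, and $e_s$ is the elementary symmetric polynomial of degree $s$. A map is \emph{open} if it sends open sets to relatively open subsets of its stated target. A local minimizer is \emph{spurious} if it is not global.

\section{Proposed Circuit and Algorithm}\label{sec:circuit}

A VQC acts on $n$ output qubits and possibly on ancillas, all initialized to $\ket0$. The ancillas are discarded at the end. It consists of fixed one- and two-qubit gates and rotations $\mb R_G(\theta)=\exp(-\ii\theta\mb G/2)$, where $\mb G$ is a single-qubit Pauli matrix and $\theta$ is one of the parameters. A parameter may be repeated in several rotations. The \emph{size} of a VQC counts its gates and qubits.

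We start from a \emph{base} VQC of size $L$ with output density matrix $\bsigma(\btheta)$, where $\btheta\in\mathbb R^P$ and $P\geq 1$. We give each of its rotations a separate parameter, which can only enlarge its set of outputs. Let $\mc K$ be the convex hull of that set. For Hermitian matrices $\mb H_0,\ldots,\mb H_M$, define
\[
k:=M+1,\qquad \mb F(\mb X):=\big(\Tr(\mb H_m\mb X)\big)_{m=0}^M,\qquad \mc Y:=\mb F(\mc K)\subset\mathbb R^k .
\]
The set $\mc Y$ is compact and convex. Our benchmark is the best mixture of base states:
\begin{equation}\label{eq:ref}
P^*:=\min_{\mb y\in\mc Y}~y_0\quad\text{s.to}\quad y_m\le0,\quad m=1:M.
\end{equation}
Its Lagrangian and dual function are
\[
\mc L(\mb y;\blambda):=y_0+\sum_{m=1}^M\lambda_my_m,\qquad D(\blambda):=\min_{\mb y\in\mc Y}\mc L(\mb y;\blambda),\qquad \blambda\ge\mb0 .
\]
If \eqref{eq:ref} is feasible, the minimax theorem gives $\sup D=P^*$. By linearity, $D$ is also the dual function of the variational problem over the base VQC. Hence $P^*=D_\theta^*\le P_\theta^*$, where $P_\theta^*$ and $D_\theta^*$ are the primal and dual values of that problem.

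We will build a VQC with output $\brho(\bphi)\in\mc K$ for $\bphi\in\mathbb R^Q$. Write $\mb y(\bphi):=\mb F(\brho(\bphi))$, with entries $F_m(\bphi)$. The new variational problem is
\begin{equation}\label{eq:var}
P_\phi^*:=\min_{\bphi}~F_0(\bphi)\quad\text{s.to}\quad F_m(\bphi)\le0,\quad m=1:M,
\end{equation}
and its dual value is denoted by $D_\phi^*$.

By the classical Carath\'eodory argument, mixing $k+1$ copies of the base VQC with trainable weights already closes the duality gap. It does not remove local minima, since all copies may sit at the same bad minimizer. We therefore keep some copies in reserve, in a state from which a small change of parameters can turn them into \emph{any} base state. An alarm penalizes every parameter setting that lacks this reserve. The main difficulty is to keep the alarm from creating minima of its own. The circuit has four blocks, described here with intermediate measurements.

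\emph{Registers.} There are $J:=2k+2$ modified copies of the base VQC. In register $j$, the $p$-th rotation is replaced by an LCU block~\cite{lcu} with three parameters $\alpha_{jp1},\alpha_{jp2},\alpha_{jp3}$. When the block succeeds, it applies
\begin{equation}\label{eq:u}
\frac13\sum_{l=1}^3e^{-\ii\alpha_{jpl}\mb G}=|u_{jp}|\,\mb R_G(2\arg u_{jp}),\qquad u_{jp}:=\frac13\sum_{l=1}^3e^{\ii\alpha_{jpl}}\in\mathbb D .
\end{equation}
Register $j$ succeeds if all its blocks do. This has probability $b_j:=\prod_p|u_{jp}|^2$, and the register then holds the base state $\bsigma_j$ with angles $\theta_p=2\arg u_{jp}$. If $b_j=0$, the choice of $\bsigma_j$ is immaterial. We call the register \emph{balanced} if $|u_{j1}|=\dots=|u_{jP}|$, and \emph{idle} if all $u_{jp}$ vanish.

\emph{Lottery.} A winner is drawn uniformly from the successful registers, if there are any. Let $w_j$ be the probability that register $j$ wins. The vector $\mb w=\mb w(\mb b)$ lies in
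\[
\mc W:=\{\mb w\in\mathbb R^J:\mb w\ge\mb0,~\mb1^\top\mb w\le1\}.
\]

\emph{Alarm.} Let $s:=k+2$. An alarm runs the following independent tests on fresh qubits, and rings if any of them fires. The \emph{crowding test} holds two rounds of $s$ independent lotteries, and fires if each round has $s$ distinct winners. For every $j$ and every $p<P$, a \emph{balance test} fires with probability $(|u_{jp}|^2-|u_{j,p+1}|^2)^2/4$. The alarm stays silent with probability
\begin{equation}\label{eq:eta}
\eta:=\Big(1-\big(s!\,e_s(\mb w)\big)^2\Big)\prod_{j=1}^J\prod_{p=1}^{P-1}\Big(1-\tfrac14\big(|u_{jp}|^2-|u_{j,p+1}|^2\big)^2\Big).
\end{equation}
Two lotteries have the same outcome with positive probability, so $\eta>0$. Moreover, $\eta=1$ exactly when all registers are balanced and at most $k+1$ have positive weight.

We introduce further parameters $\xi_0,\ldots,\xi_k$. The $i$-th \emph{damped sign} is the $\pm1$ outcome of measuring $\mb R_Y(\xi_i)\ket0$ in the $Z$ basis if a fresh alarm is silent, and is a fair sign otherwise. Its mean is
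\[
c_i:=\eta\cos\xi_i .
\]

\emph{Fallback.} For $\mb x\in\{0,1\}^{2P}$, let $\bsigma_{\mb x}$ be the base state with $\theta_p=\frac\pi2(x_{2p-1}+2x_{2p})$. Let $\bar\bsigma$ be the average of these grid states. For a list $\mb v$ of $2P$ real pairs $\mb v_l=(v_{l0},v_{l1})$, define
\begin{equation}\label{eq:X}
\mb X(\mb v):=4^{-P}\sum_{\mb x}\Big(\prod_{l=1}^{2P}v_{lx_l}\Big)(\bsigma_{\mb x}-\bar\bsigma).
\end{equation}
The last parameters are $\vartheta_{il}$ for $i=1:k$ and $l=1:2P$. They define lists $\mb v^i$ through $\mb v^i_l=(\cos\vartheta_{il},\sin\vartheta_{il})$.

The fallback block draws $i\in\{1,\ldots,k\}$ and $\mb x$ uniformly. For each $l$, it measures $\mb R_Y(\vartheta_{il})\ket0$ in the $Z$ basis if $x_l=0$, and in the $X$ basis otherwise. It multiplies these outcomes with the $i$-th damped sign. If the product is $+1$ it prepares $\bsigma_{\mb x}$, and otherwise it prepares an independent uniform grid state. Given $(i,\mb x)$, the product has mean $c_i\prod_lv^i_{lx_l}$. The block therefore outputs
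\begin{equation}\label{eq:tau}
\bm\tau=\bar\bsigma+\frac1{2k}\sum_{i=1}^kc_i\mb X(\mb v^i)\in\mc K .
\end{equation}

The \emph{convexified VQC} runs the registers and one lottery. It rejects the winner if an independent fair sign and the $0$-th damped sign both equal $-1$. If there is no winner or the winner is rejected, it outputs the fallback state. Thus
\begin{equation}\label{eq:rho}
\brho(\bphi)=h\sum_{j=1}^Jw_j\bsigma_j+\big(1-h\,\mb1^\top\mb w\big)\bm\tau,\qquad h:=\frac{3+c_0}4\in\big[\tfrac12,1\big].
\end{equation}
The vector $\bphi$ collects all $\alpha$, $\xi$, and $\vartheta$. Its length is
\begin{equation}\label{eq:Q}
Q=3JP+(k+1)+2kP=(8M+14)P+M+2 .
\end{equation}

We train this circuit with the VQEC iterations of~\cite{vqec}, modified in two places:
\begin{subequations}\label{eq:vqec}
\begin{align}
\tilde\bphi^t&=\bphi^t-\nu_\phi\sum_{m=0}^M\lambda_m^t\nabla F_m(\bphi^t),\\
\tilde\lambda_m^t&=\big[\lambda_m^t+\nu_\lambda F_m(\bphi^t)\big]_+,\quad m=1:M,\\
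\bphi^{t+1}&=\bphi^t-\mu_\phi\sum_{m=0}^M\tilde\lambda_m^t\nabla F_m(\bphi^t)+r\bm\zeta^t,\label{eq:primal}\\
\lambda_m^{t+1}&=\min\Big\{\Lambda,\big[\lambda_m^t+\mu_\lambda^tF_m(\tilde\bphi^t)\big]_+\Big\},\quad m=1:M,
\end{align}
\end{subequations}
where $\lambda_0^t=\tilde\lambda_0^t=1$. The first modification is the dither $r\bm\zeta^t$, with $\bm\zeta^t$ drawn independently and uniformly from the unit ball. The second is the cap $\Lambda$, which confines the multipliers to $\mc B:=[0,\Lambda]^M$. Gradients are obtained by applying the parameter shift rule to each occurrence of a parameter. Every expectation needed in iteration $t$ is replaced by an average over $S_t$ shots.

\section{Applications}\label{sec:apps}

The base VQC determines which convex program \eqref{eq:ref} is solved. We give three examples, anticipating the results of Section~\ref{sec:analysis}.

\subsection{VQE with General Observables}

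For $M=0$, the convexified VQC has $14P+2$ parameters and size $O(L)$. For every Hamiltonian, each of its local minimizers attains the lowest energy available to the base VQC. Spurious local minima can thus be removed from any ansatz at a constant-factor cost. For $M\ge1$, the constraint observables need not commute with the cost or with each other. The constraints hold in expectation over the output mixture.

\subsection{LPs over the Probability Simplex}

Take the base VQC $\bigotimes_{p=1}^n\mb R_Y(\theta_p)\ket0$. It can output every computational basis state. If $\mb H_m$ is diagonal with diagonal $\mb f_m\in\mathbb R^N$, then \eqref{eq:ref} is exactly
\begin{equation}\label{eq:lp}
\min_{\mb p\ge\mb0,~\mb1^\top\mb p=1}\mb f_0^\top\mb p\quad\text{s.to}\quad\mb f_m^\top\mb p\le0,\quad m=1:M .
\end{equation}
This is the LP behind the applications in~\cite{vqec}. One circuit with $(8M+14)n+M+2$ parameters attains the optimum of all its feasible instances, with no spurious local minima on the strictly feasible ones.

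\subsection{Chance Constraints}

Suppose we seek a distribution over binary vectors that has minimum expected cost and violates given specifications with probability at most $\beta$. This is \eqref{eq:lp} with $M=1$. If the specifications can be met and $\beta>0$, the instance is strictly feasible, and $22n+3$ parameters exclude spurious local minima for all costs and specifications. For $\beta=0$, the same guarantee takes exactly $2^n-1$ parameters by Theorem~\ref{th:slater}.

\subsection{Implementation Details}\label{sec:impl}

We check that the construction is a VQC of size $O(k^2L+k^3)$. Let $\mb G'$ be a Pauli matrix that anticommutes with $\mb G$. Then
\[
\mb R_G(-\alpha)=\mb G'\mb R_G(\alpha)\mb G',\qquad e^{-\ii\alpha\mb G}=\mb R_G(\alpha)\,\mb G'\,\mb R_G(-\alpha)\,\mb G'.
\]
Controlling the two gates $\mb G'$ in the second identity gives a controlled $e^{-\ii\alpha\mb G}$. Controls are therefore needed only on fixed gates.

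To realize \eqref{eq:u}, prepare two control qubits in the uniform superposition of three basis states, apply $e^{-\ii\alpha_{jpl}\mb G}$ on branch $l$, and undo the preparation. The block succeeds if the controls read $00$. All registers together have size $O(kL)$.

Let $\mb V_{jp}$ be this three-qubit unitary for $\mb G=\mb Z$. The all-zero diagonal entry of $\mb V_{jp}\otimes\mb V_{jp}^\dagger$ is $|u_{jp}|^2$. A balance test uses a control in state $\ket+$ to apply this six-qubit unitary with index $p$ or $p+1$. It fires if the control is found in $\ket-$ and the other six qubits read zero. The amplitude of this event is $(|u_{jp}|^2-|u_{j,p+1}|^2)/2$, as required.

A lottery scans the success flags with a unary counter, and lets the $i$-th successful register replace the current winner with probability $1/i$. This takes $O(k^2)$ gates. Lotteries inside an alarm need only the flags, which cost $O(P)$ gates per register on a dummy target qubit. An alarm thus has size $O(k^2P+k^3)$, and only two alarms are used. The rest of the fallback block has size $O(L+kP+k^2)$, and routing the selected state to the output takes $O(kn)$ gates. Finally, all measurements and classical logic can be made unitary with fresh ancillas at a constant-factor cost.

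\subsection{Discussion}

Removing spurious minima does not make training fast, since \eqref{eq:lp} encodes NP-hard problems even for $M=0$. The hardness remains in very flat saddle points, which no small circuit can avoid. To see this, fix a point $\bphi$ of any VQC with $Q$ parameters, and an integer $d$ with $\binom{Q+d}{d}<N$. The Taylor coefficients of the cost at $\bphi$ are linear in $\mb f_0$, so those of orders $0$ to $d$ all vanish for some $\mb f_0\ne\mb0$. After a possible change of sign, $\mb f_0$ has a negative entry. Then $\bphi$ is suboptimal for the unconstrained LP and flat to order $d$. For $Q$ polynomial in $n$, one can take $d=\Omega(n/\log n)$. The analysis below therefore cannot rest on gradients and Hessians alone.

\section{Performance Analysis}\label{sec:analysis}

The set $\mc K$ may have exponential dimension, so the outputs of a small VQC cannot be expected to fill it. An instance, however, sees the output only through $k$ expectations. The main theorem says that, seen this way, the convexified VQC behaves like a convex set both globally and locally.

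\begin{theorem}\label{th:main}
The convexified VQC has $(8M+14)P+M+2$ parameters and size $O(k^2L+k^3)$. For all Hermitian $\mb H_0,\ldots,\mb H_M$, it has the following properties.

(a) The range of $\bphi\mapsto\mb y(\bphi)$ is $\mc Y$.

(b) For every $\bphi$ and every $\hat{\mb y}\in\mc Y$, there are $\bphi_t\to\bphi$ and positive $\delta_t\to0$ such that
\begin{equation}\label{eq:move}
\mb y(\bphi_t)=(1-\delta_t)\,\mb y(\bphi)+\delta_t\,\hat{\mb y}+o(\delta_t).
\end{equation}
\end{theorem}

The proof of (b) has two cases. If $\eta=1$, at least $k+1$ registers are idle. Waking them with total weight $\delta$ moves the expectations toward any target, while the alarm rings with probability only $O(\delta^2)$. If $\eta<1$, an arbitrarily small change of parameters increases $\eta$ and leaves all $k$ expectations unchanged. After this change, each $c_i$ lies strictly inside its range $[-\eta,\eta]$, and the fallback block can move the expectations in every direction parallel to $\mc Y$.

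To absorb the error term of \eqref{eq:move} in the constraints, we use Slater's condition.

\begin{assumption}\label{as:slater}
Some $\mb y\in\mc Y$ satisfies $y_m<0$ for $m=1:M$.
\end{assumption}

This holds if some base state is strictly feasible, and it is vacuous for $M=0$.

\begin{theorem}\label{th:landscape}
The following hold for the convexified VQC and all observables.

(a) If \eqref{eq:ref} is feasible, then $P_\phi^*=D_\phi^*=P^*$.

(b) For every convex $\Phi:\mathbb R^k\to\mathbb R$, each local minimizer of $\Phi(\mb y(\bphi))$ attains $\min_{\mc Y}\Phi$.

(c) Under Assumption~\ref{as:slater}, each local minimizer of \eqref{eq:var} attains $P^*$. Together with any maximizer of $D$, it is a saddle point of the Lagrangian.
\end{theorem}

Part (b) covers the Lagrangian and all convex penalties. It also covers the augmented Lagrangian~\cite{rockafellar}
\begin{equation}\label{eq:A}
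\mc A(\mb y;\blambda):=\max_{\blambda'\ge\mb0}\Big\{\mc L(\mb y;\blambda')-\frac{\|\blambda'-\blambda\|^2}{2\nu_\lambda}\Big\}
=y_0+\frac1{2\nu_\lambda}\sum_{m=1}^M\big([\lambda_m+\nu_\lambda y_m]_+^2-\lambda_m^2\big).
\end{equation}
This is the link to VQEC: the sum in \eqref{eq:primal} is exactly the gradient of $\mc A(\mb y(\bphi);\blambda^t)$ at $\bphi^t$. That gradient is Lipschitz in $\bphi$, uniformly over $\blambda\in\mc B$. Let $\ell>0$ be a Lipschitz constant.

\begin{theorem}\label{th:conv}
Suppose that \eqref{eq:ref} is feasible and that $\mc B$ contains a maximizer of $D$. Fix $\nu_\lambda>0$ and $0<\mu_\phi\le1/\ell$. Let $\mu_\lambda^t=\Theta(t^{-\gamma})$ with $0<\gamma\le1$, and let $S_t/\log t\to\infty$. For every $\epsilon>0$, there is $r_0>0$ with the following property. If $0<r\le r_0$ and $0\le\nu_\phi\le r_0$, then from any initial point in $\mathbb R^Q\times\mc B$, the iterates of \eqref{eq:vqec} on the convexified VQC almost surely satisfy
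\[
|F_0(\bphi^t)-P^*|\le\epsilon\quad\text{and}\quad F_m(\bphi^t)\le\epsilon,\quad m=1:M,
\]
for all sufficiently large $t$.
\end{theorem}

\begin{remark}
A maximizer of $D$ exists under Assumption~\ref{as:slater}. One also exists for every feasible LP \eqref{eq:lp}, so Theorem~\ref{th:conv} covers equality constraints and $\beta=0$ in that setting. The algorithm has a single loop, and the guarantee concerns its last iterate. Slow dual steps~\cite{borkar} and injected noise~\cite{ge} are standard devices. Here they give a global result because the dither may be arbitrarily small: it never has to carry the iterates over a barrier.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

The results of this section apply to VQCs of any size, with parameters repeated any number of times. The first shows that \eqref{eq:Q} is optimal up to a constant factor, even if only the optimal value is to be preserved.

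\begin{theorem}\label{th:count}
Let the base VQC be $\bigotimes_{p=1}^n\mb R_Y(\theta_p)\ket0$, so that $P=n$, and let $M+1\le2^{\lfloor n/2\rfloor}$. Any VQC with outputs in $\mc K$ that attains $P^*$ on every instance with $M$ constraints satisfying Assumption~\ref{as:slater} has at least $(M+1)(P+1)-1$ parameters.
\end{theorem}

The second shows that Assumption~\ref{as:slater} cannot be removed from Theorem~\ref{th:landscape}(c), even for one diagonal constraint.

\begin{theorem}\label{th:slater}
Suppose that for every feasible LP \eqref{eq:lp} with $M=1$, the variational problem over a given VQC is feasible and all its local minimizers attain the LP optimum. Then the VQC has at least $2^n-1$ parameters. Conversely, some VQC with $2^n-1$ parameters has this property for every $M$.
\end{theorem}

The third confirms the expected need for exponential overparameterization when no qubits are discarded.

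\begin{theorem}\label{th:ancilla}
Consider a VQC with $Q$ parameters and $a$ ancillas whose outputs are not all supported on one proper subspace of $\mathbb C^N$. If $\Tr(\mb H\brho(\bphi))$ has no spurious local minimizer for any Hermitian $\mb H$, then $Q\ge2^{n-a}-1$.
\end{theorem}

Such a circuit needs $n-O(\log n)$ ancillas if it is to have polynomially many parameters.

\section{Conclusions}\label{sec:conc}

Any VQC can be enlarged so that constrained variational problems have zero duality gap and, under strict feasibility, no spurious local minima. The number of parameters grows by a factor $O(M+1)$, which is the best possible order, and the circuit does not depend on the observables. On this circuit, dithered VQEC reaches any prescribed accuracy from any initialization.

Three questions remain. \emph{d1)} Our circuit repeats parameters. Is there a polynomial-size version that uses each parameter once? \emph{d2)} Can shot noise alone replace the dither in Theorem~\ref{th:conv}? \emph{d3)} For which structured observables can the flat saddles be left in polynomial time?

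\appendix

\section{Proof of Theorem~\ref{th:main}}

The number of parameters and the size were found in \eqref{eq:Q} and Section~\ref{sec:impl}. We first prove three lemmas.

\begin{lemma}\label{le:disc}
The map $\bm\alpha\mapsto u=\frac13\sum_{l=1}^3e^{\ii\alpha_l}$ is an open surjection from $\mathbb R^3$ onto $\mathbb D$.
\end{lemma}

\begin{proof}
A common shift of the three angles rotates $u$. The angles $(t,-t,0)$ give $u=(1+2\cos t)/3$, so the map is onto. If the three summands are not all real multiples of one another, the Jacobian has rank two and the map is open at that point. Otherwise, up to a common shift, a relabeling, and multiples of $2\pi$, the angles are $(0,0,0)$ or $(0,0,\pi)$. Then $|u|$ is $1$ or $1/3$, respectively. Adding $(t,-t,0)$ for small $t\neq0$ lowers $|u|$ in both cases. Adding $(0,0,t)$ raises it in the second case. By continuity, these moves and small common shifts cover a neighborhood of $u$ in $\mathbb D$.
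\end{proof}

\begin{lemma}\label{le:lottery}
For every $J\geq1$, the lottery map $\mb b\mapsto\mb w$ is a homeomorphism from $[0,1]^J$ onto $\mc W$, and $w_j=0$ if and only if $b_j=0$.
\end{lemma}

\begin{proof}
The map is polynomial, and the last claim is immediate. For injectivity, take $\mb b\ne\mb b'$. After a possible swap, the set $\mc I=\{j:b_j>b_j'\}$ is nonempty. Couple the two experiments by comparing $b_j$ and $b_j'$ with the same uniform random variable, independently over $j$. Passing from $\mb b'$ to $\mb b$ can only add successes in $\mc I$ and remove successes outside $\mc I$. The conditional probability of a winner in $\mc I$ therefore does not decrease. With positive probability, all of $\mc I$ fails under $\mb b'$ and succeeds under $\mb b$, and then it increases strictly. Hence $\sum_{j\in\mc I}w_j(\mb b)>\sum_{j\in\mc I}w_j(\mb b')$.

Since $\mb1^\top\mb w=1-\prod_j(1-b_j)$, the map sends interior to interior and boundary to boundary. The image of the open cube is open by invariance of domain. It is also closed in the interior of $\mc W$, being the intersection of that interior with a compact set. It thus equals the interior. Compactness gives surjectivity and continuity of the inverse.
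\end{proof}

\begin{lemma}\label{le:multi}
Let $\mc V$ be a real vector space of dimension at most $k$. Let $\mb g:\mathbb R^d\to\mc V$ be affine in each coordinate separately, and suppose that the differences of its values span $\mc V$. Then $(\mb z_1,\ldots,\mb z_k)\mapsto\sum_i\mb g(\mb z_i)$ is an open map into $\mc V$.
\end{lemma}

\begin{proof}
Fix $\mb z_1,\ldots,\mb z_k$. We construct subspaces $\{\mb0\}=\mc V_0\subset\mc V_1\subset\cdots$ with $\dim\mc V_i=i$ and the following property. For every $\epsilon>0$, each sufficiently small vector of $\mc V_i$ is the increment of the sum under perturbations of $\mb z_1,\ldots,\mb z_i$ of norm below $\epsilon$. The construction reaches $\mc V$ within $k$ steps, which proves the lemma.

Suppose $\mc V_{i-1}\ne\mc V$, and expand
\[
\mb g(\mb z_i+\mb t)-\mb g(\mb z_i)=\sum_{\emptyset\ne\mc S\subseteq\{1,\ldots,d\}}\mb g_{\mc S}\prod_{l\in\mc S}t_l .
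\]
The coefficients $\mb g_{\mc S}$ span $\mc V$. Choose $\mc S$ minimal under inclusion with $\mb g_{\mc S}\notin\mc V_{i-1}$, and let $\mc V_i=\mc V_{i-1}+\mathbb R\mb g_{\mc S}$.

A small vector of $\mc V_i$ has the form $c\,\mb g_{\mc S}+\mb a$, where $c\in\mathbb R$ and $\mb a\in\mc V_{i-1}$ are small. Choose $\mb t$ supported on $\mc S$, with entries of modulus $|c|^{1/|\mc S|}$ and product $c$. By minimality, the resulting increment is $c\,\mb g_{\mc S}+\mb a'$, where $\mb a'\in\mc V_{i-1}$ tends to zero with $c$. By induction, small perturbations of $\mb z_1,\ldots,\mb z_{i-1}$ supply the remainder $\mb a-\mb a'$.
\end{proof}

We also use the Marcus--Lopes inequality~\cite{marcus}. If $2\le s\le d$ and $\mb a,\mb a'\in\mathbb R^d$ have positive entries and are not proportional, then
\begin{equation}\label{eq:ML}
e_s(\mb a+\mb a')^{1/s}>e_s(\mb a)^{1/s}+e_s(\mb a')^{1/s}.
\end{equation}

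The state \eqref{eq:rho} depends on $\bphi$ only through the \emph{reduced variables} $u_{jp}\in\mathbb D$, $\cos\xi_i\in[-1,1]$, and $\vartheta_{il}\in\mathbb R$. By Lemma~\ref{le:disc}, the map from $\bphi$ to these variables is an open surjection. Any sequence converging to the reduced variables of $\bphi$ thus lifts to a sequence converging to $\bphi$. We may therefore work with the reduced variables.

By Lemma~\ref{le:lottery}, any $\mb w\in\mc W$ and any base states $\bsigma(\btheta_j)$ are realized by the balanced registers
\begin{equation}\label{eq:balanced}
u_{jp}=b_j(\mb w)^{1/(2P)}e^{\ii\theta_{jp}/2},
\end{equation}
where $\mb b(\mb w)$ is the continuous inverse of the lottery map. By Carath\'eodory's theorem, each $\hat{\mb y}\in\mc Y$ can be written as
\begin{equation}\label{eq:cara}
\hat{\mb y}=\sum_{j\in\mc I}q_j\mb F(\bsigma(\btheta_j)),\qquad q_j\ge0,\quad\sum_{j\in\mc I}q_j=1,
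\end{equation}
where $\mc I$ is any set of $k+1$ register indices. Put $q_j=0$ outside $\mc I$.

\emph{Part (a).} All outputs lie in $\mc K$, so $\mb y(\bphi)\in\mc Y$. Conversely, use \eqref{eq:balanced} with $\mb w=\mb q$, and set $\xi_0=0$. Then $\eta=h=\mb1^\top\mb w=1$, and $\mb y(\bphi)=\hat{\mb y}$.

\emph{Part (b) when $\eta=1$.} All registers are balanced, and at most $k+1$ have positive weight. A balanced register of weight zero is idle. Since $J=2k+2$, we can choose $\mc I$ in \eqref{eq:cara} among the idle registers. For small $\delta>0$, define
\[
h^\delta=(1-\delta)h+\delta\in\big[\tfrac12,1\big],\qquad \mb w^\delta=\frac{(1-\delta)h\mb w+\delta\mb q}{h^\delta}\in\mc W .
\]
Realize $\mb w^\delta$ through \eqref{eq:balanced}. Keep the phases of the registers that had positive weight, and use the angles from \eqref{eq:cara} on $\mc I$. The other registers stay idle. Set $\cos\xi_0=4h^\delta-3$ and leave the remaining variables unchanged. As $\delta\to0$, all reduced variables tend to their original values. For the registers in $\mc I$ this holds whatever the phases, because the moduli tend to zero.

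The registers are still balanced. Every monomial of $e_s(\mb w^\delta)$ has $k+2$ factors, so it contains a weight that was zero and is now at most $2\delta$. Hence $e_s(\mb w^\delta)=O(\delta)$, and the new value of $\eta$ is $1-O(\delta^2)$ by \eqref{eq:eta}. The new acceptance probability is then $h^\delta+O(\delta^2)$, and the new fallback state is $\bm\tau+O(\delta^2)$. We also have $1-h^\delta\mb1^\top\mb w^\delta=(1-\delta)(1-h\mb1^\top\mb w)$. By \eqref{eq:rho}, the new output is
\[
(1-\delta)\brho(\bphi)+\delta\sum_{j\in\mc I}q_j\bsigma(\btheta_j)+O(\delta^2),
\]
which proves \eqref{eq:move}.

\emph{Part (b) when $\eta<1$.} We proceed in three steps.

\emph{Step 1.} We claim that an arbitrarily small change of the $u_{jp}$ strictly increases $\eta$ while preserving
\begin{equation}\label{eq:inv}
\mb1^\top\mb w\qquad\text{and}\qquad\sum_jw_j\mb F(\bsigma_j).
\end{equation}
All factors in \eqref{eq:eta} are positive, so it suffices to increase one of them without decreasing any other.

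Suppose first that some register $j$ is unbalanced. Keep its phases, and lower all maximal entries of $(|u_{jp}|^2)_p$ by the same small amount. If the minimal entry is positive, raise all minimal entries by the common amount that restores the product. If it is zero, the product is already unchanged. In both cases $\mb w$ and $w_j\bsigma_j$ are unchanged. No difference between consecutive entries grows in absolute value. Some maximal entry is adjacent to a non-maximal one, and that difference shrinks. Thus $\eta$ increases.

Suppose next that all registers are balanced. Then $e_s(\mb w)>0$, so $\mb w$ has at least $k+2$ positive entries. Since \eqref{eq:inv} consists of $k+1$ linear functions of $\mb w$, they all vanish at some $\mb d\ne\mb0$ supported on those entries. For small $t>0$, the vectors $\mb w\pm t\mb d$ lie in $\mc W$ and have the same support as $\mb w$. They are distinct and have equal sums, so they are not proportional. Applying \eqref{eq:ML} on this support gives
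\[
2e_s(\mb w)^{1/s}>e_s(\mb w+t\mb d)^{1/s}+e_s(\mb w-t\mb d)^{1/s}.
\]
One of the two vectors therefore has a smaller value of $e_s$ than $\mb w$. Realizing it through \eqref{eq:balanced} with unchanged phases proves the claim.

\emph{Step 2.} Let $\eta'>\eta$ be the new value, and multiply every $\cos\xi_i$ by $\eta/\eta'$. This restores all $c_i$, and with them $h$ and $\bm\tau$. By \eqref{eq:rho} and \eqref{eq:inv}, the expectations still equal $\mb y(\bphi)$. The new point is arbitrarily close to the original one, and it satisfies
\begin{equation}\label{eq:slack}
|c_i|\le\eta<\eta',\qquad 1-h\mb1^\top\mb w\ge1-h\ge\frac{1-\eta}4>0 .
\end{equation}

\emph{Step 3.} Let $\mc V\subseteq\mathbb R^k$ be the span of $\mc Y-\mc Y$, and define $\mb g(c,\mb v):=c\,\mb F(\mb X(\mb v))\in\mc V$. This map is affine in each of its $4P+1$ real coordinates. By \eqref{eq:X}, its values include $\mb0$ and every $4^{-P}\mb F(\bsigma_{\mb x}-\bar\bsigma)$.

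These vectors span $\mc V$. Indeed, $\bsigma(\btheta)$ is affine in each pair $(\cos\theta_p,\sin\theta_p)$, and each such pair is an affine combination of the four grid values. Every base state is therefore an affine combination of grid states. Hence Lemma~\ref{le:multi} applies to $\mb g$.

Now vary only $\cos\xi_i$ and $\vartheta_{il}$ for $i\ge1$. By \eqref{eq:tau} and \eqref{eq:rho}, the expectations equal a constant vector plus
\[
\frac{1-h\mb1^\top\mb w}{2k}\sum_{i=1}^k\mb g(c_i,\mb v^i),
\]
and the prefactor is positive by \eqref{eq:slack}. For any $(c,\mb v)$ near $(c_i,\mb v^i)$, homogeneity gives
\[
\mb g(c,\mb v)=\mb g\Big(c\prod_l\|\mb v_l\|,~\big(\mb v_l/\|\mb v_l\|\big)_l\Big).
\]
By \eqref{eq:slack}, the first argument on the right lies in $(-\eta',\eta')$. This value of $\mb g$ is thus realized by small changes of $\cos\xi_i$ and the $\vartheta_{il}$.

By Lemma~\ref{le:multi}, the expectations attained in any neighborhood of the new point cover a neighborhood of $\mb y(\bphi)$ in $\mb y(\bphi)+\mc V$. The new point can be placed in any open neighborhood of the original one. Consequently, every such neighborhood attains $(1-\delta)\mb y(\bphi)+\delta\hat{\mb y}$ for all sufficiently small $\delta>0$. This proves \eqref{eq:move} with no error term.\qed

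\section{Proof of Theorem~\ref{th:landscape}}

By Theorem~\ref{th:main}(a), problems \eqref{eq:ref} and \eqref{eq:var} have the same optimal value and the same dual function. Since $\sup D=P^*$, part (a) follows.

For (b), suppose that $\Phi(\hat{\mb y})<\Phi(\mb y(\bphi))$ for some $\hat{\mb y}\in\mc Y$. A finite convex function is locally Lipschitz, so \eqref{eq:move} gives
\[
\Phi(\mb y(\bphi_t))\le\Phi(\mb y(\bphi))-\delta_t\big(\Phi(\mb y(\bphi))-\Phi(\hat{\mb y})\big)+o(\delta_t).
\]
Hence $\bphi$ is not a local minimizer.

For (c), let $\bphi$ be feasible with $F_0(\bphi)>P^*$. Mixing a minimizer of \eqref{eq:ref} with a small amount of a strictly feasible point gives $\hat{\mb y}\in\mc Y$ with $\hat y_0<F_0(\bphi)$ and $\hat y_m<0$ for $m\ge1$. For large $t$, \eqref{eq:move} yields
\[
F_0(\bphi_t)<F_0(\bphi),\qquad F_m(\bphi_t)\le\delta_t\hat y_m+o(\delta_t)<0,\quad m=1:M .
\]
So $\bphi$ is not a local minimizer of \eqref{eq:var}. Finally, let $\bphi^*$ be optimal and let $\blambda^*$ maximize $D$. For all $\bphi$ and all $\blambda\ge\mb0$,
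\[
\mc L(\mb y(\bphi^*);\blambda)\le P^*=D(\blambda^*)\le\mc L(\mb y(\bphi);\blambda^*),
\]
which gives the saddle point property.\qed

\section{Proof of Theorem~\ref{th:conv}}

By periodicity, we regard $\bphi$ as a point of a compact torus. Let $\mc B^*$ be the nonempty compact set of maximizers of $D$ that lie in $\mc B$. Define
\[
D_\nu(\blambda):=\min_{\mb y\in\mc Y}\mc A(\mb y;\blambda),\qquad g(\bphi,\blambda):=\mc A(\mb y(\bphi);\blambda)-D_\nu(\blambda)\ge0,
\]
and write $g^t=g(\bphi^t,\blambda^t)$. The minimax theorem applied to \eqref{eq:A} gives
\[
D_\nu(\blambda)=\max_{\blambda'\ge\mb0}\big\{D(\blambda')-\|\blambda'-\blambda\|^2/(2\nu_\lambda)\big\}.
\]
Thus $D_\nu\le P^*$ on $\mc B$, with equality exactly on $\mc B^*$. The function $g$ is Lipschitz. By Theorem~\ref{th:landscape}(b), it vanishes at every local minimizer of $g(\cdot,\blambda)$. Since $\mu_\phi\le1/\ell$, the gradient step $\bm\psi(\bphi,\blambda):=\bphi-\mu_\phi\nabla_{\bphi}g(\bphi,\blambda)$ satisfies
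\begin{equation}\label{eq:descent}
g(\bm\psi(\bphi,\blambda),\blambda)\le g(\bphi,\blambda)-\tfrac{\mu_\phi}2\|\nabla_{\bphi}g(\bphi,\blambda)\|^2 .
\end{equation}

Each iteration estimates a fixed number of expectations from bounded outcomes. Since $S_t/\log t\to\infty$, Hoeffding's inequality and the Borel--Cantelli lemma show that all estimation errors tend to zero almost surely. Therefore
\[
\bphi^{t+1}=\bm\psi(\bphi^t,\blambda^t)+r\bm\zeta^t+\mb e^t,\qquad\mb e^t\to\mb0 .
\]
Likewise, the dual step uses $(F_m(\bphi^t))_{m\ge1}$ up to an error of norm at most $C\nu_\phi+o(1)$, where $C$ depends only on the circuit, the observables, and $\Lambda$. Fix $\kappa>0$, to be chosen at the end.

\emph{Step 1: A small gap stays small.} We claim that there is $r_1>0$ with the following property. Suppose that $g^{t_0}\le\kappa$, and that
\[
\|\blambda^{t'}-\blambda^{t_0}\|\le r_1,\qquad\|r\bm\zeta^{t'}+\mb e^{t'}\|\le r_1\qquad\text{for }t_0\le t'\le t .
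\]
Then $g^t\le4\kappa$.

Fix $\bar\blambda\in\mc B$. The function $g(\cdot,\bar\blambda)$ is continuously differentiable and semialgebraic on the torus, embedded as a product of circles. Its critical set is a finite union of connected smooth manifolds~\cite{bcr}, on each of which it is constant. It therefore has a noncritical level $c\in(2\kappa,3\kappa)$. Let $\mc S=\{\bphi:g(\bphi,\bar\blambda)\le c\}$. By \eqref{eq:descent}, $\bm\psi(\cdot,\bar\blambda)$ maps the compact set $\mc S$ into the open set $\{g(\cdot,\bar\blambda)<c\}$.

By continuity, there is $\varrho=\varrho(\bar\blambda)>0$ such that two things hold whenever $\|\blambda-\bar\blambda\|\le2\varrho$. Every point within distance $\varrho$ of $\bm\psi(\mc S,\blambda)$ lies in $\mc S$, and $|g(\cdot,\blambda)-g(\cdot,\bar\blambda)|\le\kappa$. Cover $\mc B$ by finitely many open balls with centers $\bar\blambda$ and radii $\varrho(\bar\blambda)$, and let $r_1$ be the smallest radius.

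Now choose a ball containing $\blambda^{t_0}$. Then $\bphi^{t_0}$ lies in the corresponding set $\mc S$, and by induction so does $\bphi^t$. Hence $g^t\le c+\kappa\le4\kappa$, as claimed.

We choose $r_0\le r_1/2$ small enough that also $Cr_0\,\mathrm{diam}(\mc B)\le\kappa/2$.

\emph{Step 2: The gap is often small.} Whenever $g(\bphi,\blambda)\ge\kappa$, we have
\[
\min_{\|\bm\zeta\|\le1/2}g\big(\bm\psi(\bphi,\blambda)+r\bm\zeta,\blambda\big)<g(\bphi,\blambda).
\]
Otherwise, \eqref{eq:descent} would make $\bm\psi(\bphi,\blambda)$ a local minimizer with positive gap. By compactness, the two sides differ by at least some $3\chi>0$. Since $g$ is Lipschitz, there is $p_0>0$ such that, for every such $(\bphi,\blambda)$, a uniform $\bm\zeta$ in the unit ball satisfies
\begin{equation}\label{eq:lucky}
g\big(\bm\psi(\bphi,\blambda)+r\bm\zeta,\blambda\big)\le g(\bphi,\blambda)-2\chi
\end{equation}
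with probability at least $p_0$.

Call iteration $t$ \emph{good} if $g^t\le\kappa$ or if \eqref{eq:lucky} holds for $(\bphi^t,\blambda^t,\bm\zeta^t)$. Given the past, each iteration is good with probability at least $p_0$. Since $\mb e^t\to\mb0$ and $\mu_\lambda^t\to0$, every sufficiently late good iteration with $g^t>\kappa$ has $g^{t+1}\le g^t-\chi$. Fix an integer $T>\max g/\chi$. Every sufficiently late run of $T$ good iterations then contains an index $t_0$ with $g^{t_0}\le\kappa$.

Consider the $\lceil\log^2t\rceil$ disjoint blocks of length $T$ just before time $t$. The probability that none of them is entirely good is at most $(1-p_0^T)^{\log^2t}$, which is summable in $t$. So almost surely, for all large $t$, some $t_0\le t$ with $t-t_0\le T\lceil\log^2t\rceil$ has $g^{t_0}\le\kappa$. Over this window the multipliers move by $O(t^{-\gamma}\log^2t)=o(1)$. Step 1 now shows that, almost surely,
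\begin{equation}\label{eq:gap}
g^t\le4\kappa\quad\text{for all large }t .
\end{equation}

\emph{Step 3: The multipliers approach $\mc B^*$.} Let $\Delta_t$ be the distance from $\blambda^t$ to $\mc B^*$, attained at $\blambda^*$. We have $\mc L\le\mc A$ by \eqref{eq:A}, and $\mc L(\cdot;\blambda^*)\ge P^*$ on $\mc Y$. Hence
\[
\sum_{m=1}^M(\lambda_m^t-\lambda_m^*)F_m(\bphi^t)=\mc L(\mb y(\bphi^t);\blambda^t)-\mc L(\mb y(\bphi^t);\blambda^*)\le g^t+D_\nu(\blambda^t)-P^* .
\]
Projection onto $\mc B$ is nonexpansive. Expanding the square, and using \eqref{eq:gap} and the choice of $r_0$, gives for large $t$
\[
\Delta_{t+1}^2\le\Delta_t^2+2\mu_\lambda^t\big(D_\nu(\blambda^t)-P^*+5\kappa\big).
\]
Let $\omega(\kappa)$ be the largest distance to $\mc B^*$ among the points of $\mc B$ with $D_\nu\ge P^*-6\kappa$. By compactness, $\omega(\kappa)\to0$ as $\kappa\to0$. If $t$ is large and $\Delta_t>\omega(\kappa)$, then $\Delta_{t+1}^2\le\Delta_t^2-2\kappa\mu_\lambda^t$. Since $\sum_t\mu_\lambda^t=\infty$ and $|\Delta_{t+1}-\Delta_t|\to0$, it follows that $\limsup_t\Delta_t\le\omega(\kappa)$.

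\emph{Step 4: Choice of $\kappa$.} Suppose $g(\bphi,\blambda)=0$ and $\blambda\in\mc B^*$, and let $\mb y=\mb y(\bphi)$. Then
\[
P^*\le\mc L(\mb y;\blambda)\le\mc A(\mb y;\blambda)=P^* .
\]
The unique maximizer in \eqref{eq:A} is therefore $\blambda$ itself, so $[\lambda_m+\nu_\lambda y_m]_+=\lambda_m$. This means that $y_m\le0$ and $\lambda_my_m=0$ for $m\ge1$, and hence $y_0=P^*$.

By compactness, for $\kappa$ small enough, every pair $(\bphi,\blambda)$ with $g\le4\kappa$ and with $\blambda$ within $\omega(\kappa)+\kappa$ of $\mc B^*$ satisfies the inequalities of the theorem. Steps 2 and 3 show that almost surely all late iterates are such pairs.\qed

\section{Proof of Theorem~\ref{th:count}}

This proof and the next use the following facts~\cite[Sec.~2.8]{bcr}. A semialgebraic map does not increase dimension, and an injective one preserves it. A nonempty semialgebraic set $\mc S$ satisfies $\dim(\overline{\mc S}\setminus\mc S)<\dim\mc S$. The output of a VQC is polynomial in the sines and cosines of its parameters, so these facts apply on the parameter torus.

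Split the qubits into two groups of at least $\lfloor n/2\rfloor$ each. Choose $k$ computational basis states that are pairwise distinct on each group. Let $\mc U\subset\mathbb R^{kn}$ be a small open box around angles that prepare them. On $\mc U$, the product vectors $\mb a_j\otimes\mb a_j'$ for $j=1:k$ have linearly independent first factors and linearly independent second factors. A linear combination of them has Schmidt rank equal to its number of nonzero coefficients. Their span therefore contains no product states other than these $k$, which we denote by $\bsigma_1,\ldots,\bsigma_k$.

Fix a point of $\mc U$ and positive weights $q_1,\ldots,q_k$ summing to one. Let $\bPi$ be the projector onto the span. By linear independence, there are Hermitian $\mb E_1,\ldots,\mb E_M$ such that $\Tr(\mb E_m\bsigma_j)$ is $1$ for $j=m$ and $0$ otherwise. Define
\[
\mb H_m=\mb E_m-q_m\mb I,\quad m=1:M,\qquad \mb H_0=\mb I-\bPi-\sum_{m=1}^M\mb H_m .
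\]
The state $\bsigma_k$ is strictly feasible. Every feasible state has nonnegative cost, and the cost is zero exactly when the state is supported on the span and all constraints are active. A state of $\mc K$ supported on the span is a mixture of the $\bsigma_j$. The unique optimal state in $\mc K$ is thus $\sum_jq_j\bsigma_j$, and the VQC must output it.

This state determines the span, hence the $\bsigma_j$, and hence the weights. Since $\mc U$ is small, it also determines the angles. The outputs of the VQC therefore contain an injective semialgebraic image of a set of dimension $kn+k-1$. The VQC has at least that many parameters.\qed

\section{Proof of Theorem~\ref{th:slater}}

Index the outcomes by $0,\ldots,N-1$. For each $j$, consider the LP that minimizes $-p_j$ subject to $\sum_{i>j}p_i\le0$. This is a chance constraint with $\beta=0$, and the optimal value is $-1$. Let $\mc Z_j$ be the feasible set of the variational problem in the parameter torus. The sets $\mc Z_j$ are semialgebraic and nested, and $\mc Z_0\ne\emptyset$ by hypothesis.

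For $j\ge1$, each point of $\mc Z_{j-1}$ is feasible for instance $j$ and has cost zero. It is not a local minimizer, so it is a limit of feasible points with $p_j>0$. These points lie in $\mc S=\mc Z_j\setminus\mc Z_{j-1}$. Thus $\mc Z_{j-1}\subseteq\overline{\mc S}\setminus\mc S$, and
\[
\dim\mc Z_{j-1}<\dim\mc S\le\dim\mc Z_j .
\]
It follows that $\dim\mc Z_{N-1}\ge N-1$, so there are at least $N-1$ parameters.

For the converse, hold a lottery among $N-1$ coins with biases $b_j=\sin^2(\phi_j/2)$. Output $\ket j$ if coin $j$ wins, and $\ket0$ if there is no winner. By Lemma~\ref{le:lottery}, the map from $\bphi$ to the output distribution is an open surjection onto the simplex. A local minimizer of the variational problem therefore maps to a local minimizer of the LP, which is global.\qed

\section{Proof of Theorem~\ref{th:ancilla}}

The argument counts dimensions at second order, in the spirit of Kuiper's bound for tight immersions~\cite{kuiper}. Let $R\le2^a$ be the largest rank of an output. On the open set where this rank is attained, the projector $\bPi(\bphi)$ onto the range of $\brho(\bphi)$ is smooth. Choose $\bphi_0$ in this set where the differential of $\bPi$ has maximal rank $q\le Q$, and let $\bPi_0=\bPi(\bphi_0)$.

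By the constant rank theorem, near $\bphi_0$ we have $\bPi(\bphi)=\bm\Gamma(\mb z(\bphi))$. Here $\mb z$ is a smooth map into $\mathbb R^q$ with $\mb z(\bphi_0)=\mb0$, and $\bm\Gamma$ is an immersion. Hence there is $c>0$ such that, near $\bphi_0$,
\[
\|\bPi-\bPi_0\|_F\ge c\|\mb z\|,\qquad c\,\bPi\preceq\brho\preceq\bPi,\qquad\bPi\bPi_0\bPi\succeq\tfrac12\bPi .
\]

The ranges of $\bPi_0$ and of the matrices $\partial_i\bm\Gamma(\mb0)\bPi_0$ for $i=1:q$ span a space of dimension at most $R(q+1)\le2^a(Q+1)$. Suppose that $2^a(Q+1)<N$, and let $\mb E\ne\mb0$ project onto the orthogonal complement of this space. Taylor expansion gives $\mb E\bPi\bPi_0=O(\|\mb z\|^2)$. Therefore
\begin{align*}
\Tr(\mb E\brho)&\le\Tr(\mb E\bPi)\le2\|\mb E\bPi\bPi_0\|_F^2=O(\|\mb z\|^4),\\
\Tr\big((\mb I-\bPi_0)\brho\big)&\ge c\Tr\big((\mb I-\bPi_0)\bPi\big)=\tfrac c2\|\bPi-\bPi_0\|_F^2\ge\tfrac{c^3}2\|\mb z\|^2 .
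\end{align*}
For every $\epsilon>0$, the point $\bphi_0$ is thus a local minimizer with energy zero for $\mb H=\epsilon(\mb I-\bPi_0)-\mb E$. By hypothesis, some output $\brho'$ has $\Tr(\mb E\brho')>0$. If $\epsilon$ is smaller than this number, $\brho'$ has negative energy and $\bphi_0$ is spurious. This contradiction proves $2^a(Q+1)\ge N$.\qed

\end{document}
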